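# Nearly Tight Approximation for Bayesian Network Learning with Parent Sets of Bounded VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A highest-scoring Bayesian network with in-degree at most $k$ can be approximated within a factor of $k$, and the best known lower bound is of order $k/\log^2 k$. We raise the lower bound to $\Omega(k/\log k)$ under the Unique Games Conjecture, even when every node has at most one non-empty potential parent set. We then give an $O(k\log\log k/\log k)$-approximation algorithm for arbitrary scores whenever the potential parent sets of each node form a family of bounded VC-dimension. This determines the approximability of such instances up to a factor of $\log\log k$. It also shows that on them polytrees are strictly harder to approximate than unrestricted networks. The same two bounds hold for maximum acyclic induced subgraphs in digraphs of in-degree $k$.

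## 1. Introduction

A Bayesian network (BN) encodes a distribution by a directed acyclic graph (DAG) on its variables. In score-based structure learning, each variable comes with a list of potential parent sets and a score for each of them. The task is to choose one set per variable so that the graph is acyclic and the total score is maximum. The problem is NP-hard (Chickering, 1996).

Ziegler (2008) showed that a greedy algorithm achieves the factor $k$ when parent sets have size at most $k$. Harviainen, Sommer, and Sorge (2026) obtained the factor $k+1$ for *polytrees*, the networks whose skeleton is a forest. For both problems they proved lower bounds of order $k/\log^2 k$ under the Unique Games Conjecture (UGC), by reductions from independent sets. The two problems therefore look alike, and for each of them the true factor could lie anywhere between $k/\log^2 k$ and $k$. This remains so on the instances produced by those reductions, which have at most one non-empty potential parent set per node.

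We show that neither end of this range is correct for BNs on such instances, or on a much larger class. The *dimension* of an instance is the largest VC-dimension of the list of a node. Bounded dimension places no restriction on the scores, the lengths of the lists, or the out-degrees. For dimension $d$ we obtain the factor $O(dk\log\log k/\log k)$, and already for $d=1$ we prove a lower bound of $\Omega(k/\log k)$.

Thus directed cycles make the problem harder than finding independent sets, for which a factor of $k/\log^2k$ is achievable up to powers of $\log\log k$ (Bansal, Gupta, and Guruganesh, 2015). Polytrees are harder still: they require a factor of $\Omega(k)$ in dimension one. Table 1 summarizes the bounds. Our lower bound applies to the general problem, but our algorithm improves on the greedy one only when $d=o(\log k/\log\log k)$.

**Table 1.** Approximation factors for in-degree $k$. A superscript bounds the dimension.

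| Problem | Algorithm | Lower bound | Previous lower bound |
|---|---|---|---|
| $\mathrm{BNSL}_\le$ | $k$ (Ziegler) | $\Omega(k/\log k)$, Theorem 4.4 | $\Omega(k/\log^2k)$ |
| $\mathrm{BNSL}_\le^d$ | $O(dk\log\log k/\log k)$, Theorem 3.3 | $\Omega(k/\log k)$, Theorem 4.4 | $\Omega(k/\log^2k)$ |
| $\mathrm{PT}_\le^1$ | $k+1$ (Harviainen et al.) | $\Omega(k)$, Corollary 4.6 | $\Omega(k/\log^2k)$ |

**Related work.** The closest algorithmic work is that of Bansal, Gupta, and Guruganesh (2015) on independent sets. They round a relaxation with a local distribution on each neighborhood, using Johansson's (1996) process for locally colorable graphs. We borrow this type of relaxation. We also borrow Johansson's step of either deleting a neighborhood or moving its weight to one color class. Martinsson (2025) and Dhawan (2026) analyze related processes on degenerate graphs.

These processes produce independent sets, which do not suffice here: a transitive tournament is acyclic but has independence number one. Our main new tool, Lemma 3.1, joins the topological orders of many overlapping neighborhoods into one order. Its merging rule resembles the passage to a spread link in work on sunflowers (Alweiss, Lovett, Wu, and Zhang, 2021).

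Our lower bound starts from the hardness of Maximum Acyclic Subgraph (Guruswami, Manokaran, and Raghavendra, 2008). It reduces the degree by random sampling, as Austrin, Khot, and Safra (2011) do for independent sets.

## 2. Preliminaries

We use the input model of Harviainen et al. (2026). An instance $\mathcal I$ has a node set $V$. Each node $v$ has an explicitly listed family $\mathcal F_v$ of subsets of $V\setminus\{v\}$, with scores $f_v(S)$. We have $\emptyset\in\mathcal F_v$ and $f_v(\emptyset)=0$. Non-empty sets of non-positive score are useless, and we discard them.

> **Bayesian Network Structure Learning (BNSL)**
> *Instance:* Nodes $V$, families $\mathcal F_v$, and scores $f_v$.
> *Question:* Find a DAG with parent sets $D_v\in\mathcal F_v$ that maximizes $\sum_v f_v(D_v)$.

In Polytree Learning (PT), the skeleton of the DAG must also be a forest. The subscript $\le$ means that all listed sets have size at most $k$. For randomized algorithms, approximation factors refer to the expected score. If $w$ assigns numbers to nodes, then $w(X)=\sum_{u\in X}w(u)$.

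A family $\mathcal F$ *shatters* a set $X$ if every subset of $X$ equals $S\cap X$ for some $S\in\mathcal F$. Its *VC-dimension* is the largest size of a shattered set. The superscript $d\ge1$ means that every $\mathcal F_v$ has VC-dimension at most $d$. Some examples, with bounds on their dimension, are:

- nested sets, such as those visited by greedy forward selection ($1$);
- windows of consecutive variables ($2$);
- sets that pairwise share at most $s$ nodes ($s+1$);
- any list of $m$ sets ($\log_2 m$).

**Theorem 2.1** (Haussler, 1995). *Let $\mathcal F$ be a family of subsets of a finite probability space with VC-dimension at most $d$, and let $0<\varepsilon\le1$. If the symmetric difference of any two distinct members has measure greater than $\varepsilon$, then $|\mathcal F|\le e(d+1)(2e/\varepsilon)^d$.*

By greedily choosing a maximal subfamily of this kind, we can partition any family of VC-dimension at most $d$ into at most $e(d+1)(2e/\varepsilon)^d$ *cells*, such that two sets in one cell differ in measure at most $2\varepsilon$.

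## 3. Approximation Algorithm

Our algorithm rounds a linear program. We first show how to order nodes that lie in a few overlapping groups. We then give a random process that confines almost all remaining conflicts to such groups. Finally, we deal with the scores. Throughout, $k$ is sufficiently large and $L=\lceil\ln k\rceil$.

A sequence $(u_1,Q_1),\dots,(u_s,Q_s)$ of distinct nodes with parent sets is *valid* if $u_j\notin Q_i$ whenever $i<j$. Giving all other nodes the empty parent set turns a valid sequence into a DAG.

A *fractional solution* consists of a node set $U$, a family $\mathcal Q_u$ of VC-dimension at most $d$ for each $u\in U$, and numbers $x_{u,Q}\ge0$ for $Q\in\mathcal Q_u$. The sets in $\mathcal Q_u$ do not contain $u$. They may contain elements outside $U$, which are ignored. With $x_u=\sum_Qx_{u,Q}$, we require the following for all $u\in U$ and $Q\in\mathcal Q_u$.

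- **(F1)** $1/L\le x_u\le1$.
- **(F2)** $\sum_{u'\in Q}x_{u'}\le k+1$.
- **(F3)** We can sample a valid sequence of nodes of $Q$ that contains each pair $(u',Q')$ with $u'\in Q$ with probability $x_{u',Q'}$.

We write $y_u(Q)=x_{u,Q}/x_u$. By restriction, (F3) also holds for every subset of $Q$. We call such subsets *local*.

**Lemma 3.1.** *Let $r,W\le L^{10}$ be positive integers. There is a number $\Lambda=L^{O(d)}$ with the following property. Let $X\subseteq U$ have weights $0<w(u)\le\Lambda^{-r}$. Suppose we are given local subsets of $X$, called groups, such that each group has weight at most $W$ and each node lies in at most $r$ groups. Then we can sample a set $A\subseteq X$, with a set $Q_u\in\mathcal Q_u$ and a time $\tau(u)$ for each $u\in A$, such that:*

*(a) $\Pr[u\in A]\ge w(u)/4$ and $\Pr[u\in A,\,Q_u=Q]\le w(u)y_u(Q)$;*

*(b) if $u\ne u'$ share no group, then $\Pr[u,u'\in A,\,Q_u=Q]\le w(u)y_u(Q)w(u')$;*

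*(c) if $u,u'\in A$ share a group and $u'\in Q_u$, then $\tau(u')<\tau(u)$.*

*Proof.* The plan is to let each group choose an order and shift it randomly in time, and to keep nodes whose groups agree on their time. This would make nodes with many common groups too strongly correlated, so we first merge such groups. Set

$$Z=4r^2W,\qquad B=32rLZ,\qquad N=e(d+1)(4eB)^d,$$

$$\xi=\frac1{2rLN},\qquad K=16Z\Big(\frac{2rB}{\xi}\Big)^2,\qquad \Lambda=\frac{8r^2KB}{\xi}.$$

**Cores.** A *core* $C$ has a number $q_C$ and *owns* some groups. Each node $u$ has a set $\pi(u)$ of cores, whose owned groups partition the groups containing $u$. Initially each group is owned by a core of its own, with $q_C=W/Z$.

Apply the following rule as long as possible. Suppose that $C_1,\dots,C_j$ are distinct cores with $j\ge2$, and that the set $Y=\{u:C_1,\dots,C_j\in\pi(u)\}$ satisfies

$$w(Y)>ZK^{1-j}\prod_{i=1}^jq_{C_i}.\tag{1}$$

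Create a core $C$ with $q_C=w(Y)/Z$ that owns all groups owned by $C_1,\dots,C_j$. For every $u\in Y$, replace $C_1,\dots,C_j$ by $C$ in $\pi(u)$. The old cores continue to exist, with the same numbers and groups.

Each node takes part in at most $r-1$ merges, so the process ends. A merge that creates an owner of a group $G$ has $Y\subseteq G$. Hence

$$\sum_{C\text{ owns }G}q_C\le\frac{rW}{Z}=\frac1{4r}.\tag{2}$$

A merge of $j$ cores reduces $|\pi(u)|$ by $j-1$ and multiplies $\prod_{C\in\pi(u)}q_C$ by at least $K^{1-j}$. At the end we therefore have

$$\prod_{C\in\pi(u)}q_C\ge(4r^2K)^{-r}.\tag{3}$$

Let $V_C=\{u:C\in\pi(u)\}$ at the end, and discard cores with $V_C=\emptyset$. The set $V_C$ is local, and $w(V_C)\le Zq_C$.

**Cells.** For each core $C$ and each $u\in V_C$, apply Theorem 2.1 to the measure $w/w(V_C)$ on $V_C$ with $\varepsilon=1/(2B)$. This partitions $\mathcal Q_u$ into at most $N$ cells, such that two sets in one cell differ on $V_C$ in weight at most $w(V_C)/B$. Let $x_C(u,Q)$ be the sum of $x_{u,Q'}$ over the sets $Q'$ in the cell of $Q$.

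Call $Q$ *rare* for $u$ if $x_C(u,Q)<\xi$ for some $C\in\pi(u)$. By (F1), the rare sets have total $y_u$-probability at most $rN\xi L=1/2$.

**Sampling.** All of the following choices are independent. Each core $C$ is *active* with probability $q_C$. It samples a valid sequence on $V_C$ by (F3), and a uniform shift $\theta_C\in\{1,\dots,2B\}$. A node $u$ of its sequence gets the *bucket*

$$\beta_C(u)=\big\lfloor B\cdot w(\text{nodes before }u\text{ in the sequence})/w(V_C)\big\rfloor\in\{0,\dots,B-1\}.$$

The nodes that precede $u$ in its own bucket have total weight less than $w(V_C)/B$.

Each node $u$ samples $Q_u$ from $y_u$, and a uniform time $\tau(u)\in\{B+1,\dots,2B\}$. A core $C\in\pi(u)$ *approves* $u$ if it is active, its sequence contains a pair $(u,Q')$ with $Q'$ in the cell of $Q_u$, and $\beta_C(u)+\theta_C=\tau(u)$. Given $Q_u$ and $\tau(u)$, this has probability exactly

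$$\alpha_C(u)=\frac{q_C\,x_C(u,Q_u)}{2B}.$$

If $Q_u$ is not rare and all cores in $\pi(u)$ approve $u$, then $u$ is *picked* with probability $w(u)/\prod_{C\in\pi(u)}\alpha_C(u)$. By (3) the denominator is at least $\Lambda^{-r}$, so this is a probability. Thus $u$ is picked with a given non-rare set $Q$ with probability exactly $w(u)y_u(Q)$.

Let $A$ consist of the picked nodes $u$ for which none of the following events occurs.

1. An active core outside $\pi(u)$ owns a group containing $u$.
2. Another picked node shares at least two cores with $u$.
3. A picked node $u'\in Q_u$ shares exactly one core $C$ with $u$, and $\beta_C(u')\ge\beta_C(u)$.

**Correctness.** The upper bound in (a) is immediate. Nodes without a common group have no common core and are picked independently, which gives (b).

For (c), let $G$ be a common group, and let $C\in\pi(u')$ own $G$. This core is active, so $C\in\pi(u)$ because event 1 fails for $u$. Since events 2 and 3 also fail, $\beta_C(u')<\beta_C(u)$. The core $C$ approves both nodes, so $\tau(u')<\tau(u)$.

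For the lower bound in (a), condition on $u$ being picked. It suffices to show that the three events have total conditional probability at most $1/2$. Event 1 is independent of the conditioning and has probability at most $1/4$ by (2).

Now also fix all choices made by $u$ and by the cores in $\pi(u)$. Let $u'\ne u$ and $\mathcal C=\pi(u)\cap\pi(u')$. Given $Q_{u'}$ and $\tau(u')$, the node $u'$ can be picked only if $Q_{u'}$ is not rare and all cores in $\mathcal C$ approve it. In that case it is picked with probability

$$w(u')\Big/\prod_{C\in\mathcal C}\alpha_C(u').\tag{4}$$

Fix $\mathcal C$ with $|\mathcal C|=j\ge2$. Inequality (1) fails for these cores, and $\alpha_C(u')\ge q_C\xi/(2B)$. So the expected number of picked nodes that share exactly $\mathcal C$ with $u$ is at most $ZK^{1-j}(2B/\xi)^j$. Event 2 therefore has probability at most

$$ZK\sum_{j\ge2}\Big(\frac{2rB}{\xi K}\Big)^j\le\frac{2Z}{K}\Big(\frac{2rB}{\xi}\Big)^2=\frac18.$$

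Finally, fix $\mathcal C=\{C\}$. For $C$ to approve $u'$, the time $\tau(u')$ must take one specified value and $Q_{u'}$ must lie in one specified cell. Averaging (4) over these two choices shows that $u'$ is picked with probability at most

$$\frac{2w(u')}{q_Cx_{u'}}\le \frac{2Lw(u')}{q_C}.$$

Let $(u,Q')$ be the pair in the sequence of $C$. A node $u'$ that causes event 3 either precedes $u$ in its bucket or follows $u$ in the sequence. In the second case validity gives $u'\in Q_u\setminus Q'$. As $Q_u$ and $Q'$ lie in one cell, the nodes of the two kinds have total weight at most $2w(V_C)/B\le2Zq_C/B$. Summing over $C\in\pi(u)$, event 3 has probability at most $4rLZ/B=1/8$. ∎

We next create the groups. For a sufficiently small absolute constant $c_0>0$, put

$$g=\Big\lfloor\frac{c_0L}{d\ln L}\Big\rfloor,\qquad t=32g,\qquad p_u=\frac{g\,x_u}{k+1},$$

and assume $g\ge1$. The number $g$ will be our gain over the greedy factor. By (F2), $\sum_{u'\in Q}p_{u'}\le g$ for every $Q\in\mathcal Q_u$.

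**Lemma 3.2.** *Suppose that the nodes of a fractional solution are partitioned into layers $U_1,\dots,U_h$ with $h\le L$, and that every $u\in U_i$ satisfies*

$$\sum_{u'\in U_1\cup\dots\cup U_i}\ \sum_{Q\ni u}x_{u',Q}\le2(k+1).\tag{5}$$

*Then we can sample a valid sequence that contains each node $u$ with probability at least $p_u/16$, and each pair $(u,Q)$ with probability at most $p_uy_u(Q)$.*

*Proof.* Give each layer $t$ *slots*, and number the slots $1,\dots,\sigma$ layer by layer, where $\sigma=ht$. Place each node independently in a uniform slot of its layer. Put $W=2\sigma t^2$.

**Algorithm.** Start with weights $w(u)=p_u$ and no groups. Let $r(u)$ denote the current number of groups containing $u$, and let $\Gamma(u)$ be their union. Process the slots in increasing order.

At the start of a slot, call one of its nodes $u$ *regular* if $w(u)>0$, $r(u)\le t$, and $w(\Gamma(u))\le W$. Apply Lemma 3.1 with $r=t$ to the regular nodes, restricting the groups to them. Call the resulting pairs $(u,Q_u)$ *proposals*, and consider them in order of time.

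At the turn of a proposal $(u,Q)$, let $P$ be the set of nodes of $Q$ in later slots. Skip the proposal if

- **(S1)** $Q$ contains a proposed node of the current slot that shares no group with $u$, or
- **(S2)** $w(P)>t$.

Otherwise perform an *update* by tossing a fair coin.

- On heads, append $(u,Q)$ to the output and set all weights in $P$ to zero.
- On tails, choose $j\in\{1,\dots,\sigma\}$ uniformly. Multiply the weights of the nodes of $P$ in slot $j$ by $2\sigma$, and make these nodes a new group. Set the other weights in $P$ to zero.

Lemma 3.1 is applicable. All groups are local, and a group containing a regular node has weight at most $W\le L^{10}$. A regular node has weight at most $p_u(2\sigma)^t$. This is at most $\Lambda^{-t}$, because $p_u\le k^{-1/2}$ and $(2\sigma\Lambda)^t=L^{O(dg)}\le k^{1/2}$ for small enough $c_0$.

**Validity.** Suppose that $(u,Q)$ is output and that some $u'\in Q$ is also output. The node $u'$ is not in a later slot, since its weight would have become zero. If it is in the same slot, then it shares a group with $u$ by (S1), and it comes earlier by Lemma 3.1(c). Hence the output is valid.

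**Moments.** Fix the assignment to slots. Every update preserves the conditional expectation of every weight. Consider distinct nodes $u,u'$ and the quantity

$$w(u)w(u')\cdot\mathbf 1[u,u'\text{ share no group}].$$

If at most one of the nodes lies in $P$, then an update preserves its conditional expectation. If both lie in $P$, then the quantity becomes zero. So its expectation is always at most $p_up_{u'}$. Note that nodes in different slots never share a group.

Let $u'$ lie in an earlier slot than $u$, and let $w^*(u)$ be the weight of $u$ just before the turn of $u'$. Condition on the state at the start of the slot of $u'$ and on the proposals of that slot. The intervening updates preserve the expectation of $w(u)$. By Lemma 3.1(a) and the bound just proved,

$$\mathbb E\big[\mathbf 1[(u',Q)\text{ is proposed}]\cdot w^*(u)\big]\le p_{u'}y_{u'}(Q)\,p_u.\tag{6}$$

Let $H_u$ be the sum, over all updates with $u\in P$, of the weight of $u$ just before the update. Inequalities (5) and (6) give $\mathbb E[H_u]\le2gp_u$.

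An update with $u\notin P$ preserves the conditional expectations of $w(u)r(u)$ and of $w(u)w(\Gamma(u))$. An update with $u\in P$ sets $w(u)$ to zero except with probability $1/(2\sigma)$. In the exceptional case $w(u)$ is multiplied by $2\sigma$, the number $r(u)$ grows by one, and $w(\Gamma(u))$ grows by at most $2\sigma t$. So at the start of the slot of $u$,

$$\mathbb E[w(u)r(u)]\le\mathbb E[H_u]\le\frac{tp_u}{16},\qquad \mathbb E[w(u)w(\Gamma(u))]\le2\sigma t\,\mathbb E[H_u]\le\frac{Wp_u}{16}.$$

**Probability of selection.** Since $\mathbb E[w(u)]=p_u$, the last two bounds give $\mathbb E[w(u)\mathbf 1[u\text{ is regular}]]\ge7p_u/8$. Therefore $u$ is proposed with probability at least $7p_u/32$.

Two given nodes share a slot with probability at most $1/t$. By Lemma 3.1(b) and the bound on pairs above, the probability that $u$ is proposed and (S1) holds is at most

$$\frac1t\sum_Qp_uy_u(Q)\sum_{u'\in Q}p_{u'}\le\frac{gp_u}{t}=\frac{p_u}{32}.$$

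By (6), with the roles of $u$ and $u'$ exchanged, and Markov's inequality, the same expression bounds the probability that $u$ is proposed and (S2) holds. So $u$ reaches its coin toss with probability at least $5p_u/32$, and it is output with probability at least $5p_u/64\ge p_u/16$. The upper bound for pairs follows from Lemma 3.1(a). ∎

It remains to obtain a fractional solution and layers from an instance with arbitrary scores.

**Theorem 3.3.** *$\mathrm{BNSL}_\le^d$ admits a randomized $O(dk\log\log k/\log k)$-approximation algorithm that runs in time $|\mathcal I|^{O(k)}$. The constant in the approximation factor is absolute.*

*Proof.* Let $M=\sum_v\max_Sf_v(S)$, an upper bound on the optimum OPT. As a *baseline*, order the nodes randomly and give each node its best parent set if all members of that set precede it. The expected score is at least $M/(k+1)$. This proves the theorem if $k$ is bounded or $g=0$. Otherwise we return the better of the baseline and the solution below.

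**Linear program.** Introduce a variable $x_{v,S}$ for every non-empty $S\in\mathcal F_v$. For each such pair $(v,S)$, require a probability distribution over those assignments of listed parent sets to the nodes of $S\cup\{v\}$ that create no cycle within $S\cup\{v\}$. In this distribution, each node $v'$ must receive each non-empty set $S'$ with probability $x_{v',S'}$. In particular, $\sum_Sx_{v,S}\le1$. Maximize $\sum f_v(S)x_{v,S}$. The program has size $|\mathcal I|^{O(k)}$ and value at least OPT.

**Copies.** For each node $v$ and each integer $\ell$ such that some score of $v$ lies in $[2^\ell,2^{\ell+1})$, create a *copy* $u=(v,\ell)$ of level $\ell$ and value $c(u)=2^\ell$. For each $S$ with a score in this interval, let $\mathcal Q_u$ contain the set $Q$ of all copies of nodes in $S\cup\{v\}$ other than $u$. Put $x_{u,Q}=x_{v,S}$.

A valid sequence of copies uses at most one copy of each node. It yields a DAG whose score is at least the total value of the sequence. The families $\mathcal Q_u$ have VC-dimension at most $d$, and (F2) holds. For (F3), sample an assignment from the linear program and sort it topologically.

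Define the *mass* of a set of copies as the sum of $c(u)x_u$ over it. The total mass $\mu$ is at least $\mathrm{OPT}/2$. The copies with $x_u<1/L$ have mass at most $2M/L$. If their mass is at least $\mu/2$, then the baseline has expected score at least $L\mu/(4(k+1))$, and we are done. Otherwise delete them, so that (F1) holds.

**Layers.** For a remaining copy $u$, let

$$o(u)=\sum_{u':\,c(u')\ge c(u)}\ \sum_{Q\ni u}x_{u',Q},$$

where $u'$ ranges over the remaining copies. By (F2),

$$\sum_uc(u)x_uo(u)\le(k+1)\sum_uc(u)x_u.$$

Deleting the copies with $o(u)>2(k+1)$ therefore loses at most half of the remaining mass.

Divide the levels into consecutive *windows* of $h=\lceil\log_2t\rceil\le L$ levels each. Keep either the even or the odd windows, whichever have more mass. The kept copies have mass at least $\mu/8$. In each kept window, use the levels in decreasing order as layers. Then (5) holds.

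**Rounding.** Apply Lemma 3.2 independently to each kept window, and concatenate the sequences from the highest window to the lowest. Delete every copy that belongs to a set $Q$ chosen in a higher window. The result is valid.

Before the deletions, the expected value is at least $\sum_uc(u)p_u/16$, where the sum is over the kept copies. A copy $u$ in a lower kept window than $u'$ has $c(u)\le c(u')/t$. By independence, the expected value of the deleted copies is at most

$$\sum_{u',Q}p_{u'}y_{u'}(Q)\sum_{u\in Q}p_u\frac{c(u')}{t}\le\frac1{32}\sum_{u'}c(u')p_{u'}.$$

The expected score is thus at least

$$\frac1{32}\cdot\frac g{k+1}\cdot\frac\mu8\ge\frac{g}{512(k+1)}\,\mathrm{OPT}.$$

**Running time.** A merge in Lemma 3.1 can be found by trying the at most $2^t\le k$ subsets of each $\pi(u)$. All other steps are polynomial in the size of the linear program. ∎

If every node has at most $m$ potential parent sets, then singleton cells and $N=m$ can be used in Lemma 3.1. The same proof then gives the factor $O(k\log(m\log k)/\log k)$.

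## 4. Inapproximability

We use the following two known results.

**Theorem 4.1** (Guruswami, Manokaran, and Raghavendra, 2008). *Assume UGC and let $\varepsilon>0$. Given a digraph with arc weights summing to one, it is NP-hard to distinguish whether some vertex ordering has forward weight at least $1-\varepsilon$, or every ordering has forward weight at most $1/2+\varepsilon$.*

**Theorem 4.2** (Lee, Svensson, and Thiery, 2024). *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\varepsilon>0$ and all sufficiently large $k$, no polynomial-time algorithm approximates $k$-Dimensional Matching within a factor of $k/(12+\varepsilon)$.*

By rounding the weights, we may take the input in Theorem 4.1 to be an unweighted digraph $G$ with parallel arcs and without loops or isolated vertices. Let it have $m$ arcs, of which $m(a,b)$ go from $a$ to $b$. Put

$$J(a,b)=\frac{m(a,b)-m(b,a)}m,\qquad J(X,Y)=\sum_{a\in X,\,b\in Y}J(a,b).$$

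The *bias* of an ordering of a vertex set is the sum of $J(a,b)$ over its pairs with $a$ before $b$. Call $G$ *$\varepsilon$-sortable* if some ordering has at most $\varepsilon m$ backward arcs. Call it *$\varepsilon$-balanced* if every ordering of $V(G)$ has bias at most $\varepsilon$ in absolute value. Reversal negates the bias, so Theorem 4.1 says that these two cases are hard to distinguish for every $\varepsilon>0$.

In an $\varepsilon$-balanced digraph,

$$\text{every ordering of a subset has bias in }[-\varepsilon,\varepsilon],\quad\text{and}\quad|J(X,Y)|\le\varepsilon\text{ for disjoint }X,Y.\tag{7}$$

For the first claim, extend the ordering once by appending the other vertices, and once by prepending them in reverse order. Then average the two biases. For the second claim, place $X$ before $Y$, and average with the ordering in which both parts are internally reversed.

We may also assume that $G$ is *Eulerian*, meaning that each vertex $a$ has the same in-degree and out-degree $\deg(a)$. Let $X$ be the set of vertices whose out-degree exceeds their in-degree. If $J(X,V(G)\setminus X)>\varepsilon$, then (7) excludes the balanced case and we know the answer. Otherwise, adding at most $\varepsilon m$ arcs makes $G$ Eulerian, and replaces $\varepsilon$ by at most $2\varepsilon$ in both cases.

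A *random walk* $a\to c\to b$ consists of a uniform arc $(c,b)$ and a uniform arc $(a,c)$ among those entering $c$. In an Eulerian digraph, both arcs are uniformly distributed, and $a$ and $b$ are independent given $c$. The next lemma shows that in the balanced case even small vertex sets contain the endpoints of many backward walks.

**Lemma 4.3.** *Let $G$ be Eulerian and $\varepsilon$-balanced. For every ordering $\prec$ of $V(G)$ and every $s\colon V(G)\to[0,1]$, a random walk $a\to c\to b$ satisfies*

$$\mathbb E\big[s(a)s(b)\mathbf 1[a\succeq b]\big]\ge\tfrac12\,\mathbb E[s(b)]^2-8\varepsilon.$$

*Proof.* For each vertex $c$, define two measures of total mass at most one by

$$\alpha_c(z)=\frac{s(z)m(z,c)}{\deg(c)},\qquad\beta_c(z)=\frac{s(z)m(c,z)}{\deg(c)}.$$

Let $\Delta_c\ge0$ be the maximum of $\beta_c(Z)-\alpha_c(Z)$ over the possibly empty suffixes $Z$ of the ordering, and let $Z_c$ attain it. Then

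$$\mathbb E[\Delta_c]=\sum_c\sum_{z\in Z_c}s(z)J(c,z).$$

We first show that this is at most $8\varepsilon$. Independently put each vertex $z$ into a set $X$ with probability $1/2$, into a set $Y$ with probability $s(z)/2$, and otherwise into neither. Order $Y$ by $\prec$. Insert each $c\in X$ so that the vertices of $Y$ after it are exactly those in $Z_c$.

Let $T$ be the sum of $J(c,z)$ over $c\in X$ and $z\in Y$ with $c$ before $z$. Since $J(c,c)=0$, we have $\mathbb E[T]=\mathbb E[\Delta_c]/4$. For the constructed ordering,

$$\operatorname{bias}(X\cup Y)-\operatorname{bias}(X)-\operatorname{bias}(Y)=2T-J(X,Y).$$

Hence $T\le2\varepsilon$ by (7), and so $\mathbb E[\Delta_c]\le8\varepsilon$.

Conditioned on $c$, the expectation in the lemma equals

$$\sum_b\beta_c(b)\,\alpha_c(\{a:a\succeq b\})\ge\sum_b\beta_c(b)\,\beta_c(\{a:a\succeq b\})-\Delta_c\ge\tfrac12\beta_c(V(G))^2-\Delta_c.$$

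The mean of $\beta_c(V(G))$ is $\mathbb E[s(b)]$, so Jensen's inequality finishes the proof. ∎

**Theorem 4.4.** *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every sufficiently large fixed $k$, no randomized polynomial-time algorithm approximates $\mathrm{BNSL}_\le$ within a factor of $k/(50\ln k)$. This holds even if every node has at most one non-empty potential parent set, and that set has score one.*

*Proof.* Put $\delta=12\ln k/k$ and $\varepsilon=\min\{\delta^2/32,\,1/(200k)\}$. Let $G$ be an Eulerian digraph with $\nu$ vertices and $m$ arcs that is either $\varepsilon$-sortable or $\varepsilon$-balanced.

**Construction.** For each vertex $b$, create a block $B_b$ of $k\nu\deg(b)$ nodes. In total there are $n=k\nu m$ nodes. Each node $v\in B_b$ independently draws $k$ samples. To draw one sample, it takes a uniform arc $(c,b)$ entering $b$, then a uniform arc $(a,c)$ entering $c$, and then a uniform node of $B_a$. For a uniformly random node $v$, each sample follows a random walk.

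Let $S_v$ be the set of sampled nodes other than $v$. If it is non-empty, make it the only non-empty potential parent set of $v$, with score one. Let $H$ be the digraph in which $v$ has the in-neighbors $S_v$.

**Sortable case.** Arrange the blocks by an ordering of $G$ with at most $\varepsilon m$ backward arcs. A node can take its parent set if all $2k$ arcs used by its samples are forward. The expected fraction of the other nodes is at most $2k\varepsilon\le1/100$. So with probability at least $0.9$, the optimum is at least $0.9n$.

**Balanced case.** Let $z=\lceil\delta n\rceil\ge\nu^2$. We show that with probability at least $0.9$, no set of $3z$ nodes induces an acyclic subgraph of $H$. The nodes with positive score in any solution do induce an acyclic subgraph. The optimum is then less than $3z\le40n\ln k/k$.

Suppose such a set exists, and sort it topologically. Split its nodes in each block into an early half and a late half, discarding one node if necessary. After discarding more nodes, we have $z$ early and $z$ late nodes, with equally many of each kind in every block. For each block choose a position that separates its early nodes from its late nodes, and order $V(G)$ by these positions. Then

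$$\text{no early node of }B_b\text{ sampled a late node of }B_a\text{ with }a\succeq b.\tag{8}$$

The number of choices for the ordering of $V(G)$, the early nodes, and the late nodes is at most

$$\nu!\binom nz^2\le\nu!\,(e/\delta)^{2z}\le\nu!\,k^{2z}.$$

Fix one choice. Let $s(a)$ be the fraction of $B_a$ that is early, which is also the fraction that is late. Then $\mathbb E[s(b)]=z/n\ge\delta$. The samples are independent, so by Lemma 4.3 the probability of (8) is at most

$$\exp\Big(-kn\,\mathbb E\big[s(a)s(b)\mathbf 1[a\succeq b]\big]\Big)\le\exp\Big(-\frac{kz^2}{4n}\Big)\le k^{-3z}.$$

The union bound gives a failure probability of at most $\nu!\,k^{-z}\le0.1$.

The optima in the two cases differ by a factor of at least $0.9k/(40\ln k)$, which exceeds $k/(50\ln k)$. Repeated runs of an approximation algorithm with the latter factor would distinguish the cases, contradicting Theorem 4.1. ∎

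A proof of UGC has recently been announced (OpenAI, 2026). Given that result, Theorem 4.4 needs only the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Corollary 4.5.** *For fixed $k$, a maximum-weight acyclic induced subgraph of a vertex-weighted digraph with in-degree at most $k$ can be approximated within $O(k\log\log k/\log k)$ in randomized polynomial time. Under the assumptions of Theorem 4.4 and for large $k$, the factor $k/(50\ln k)$ is not achievable, even with unit weights.*

*Proof.* Sources can always be included. Give every other vertex its in-neighborhood as its only non-empty potential parent set, with its weight as the score, and apply Theorem 3.3. The lower bound was proved for the digraph $H$ above. ∎

For polytrees, no such saving over the factor $k$ is possible. The next reduction uses the connecting node from the reductions of Harviainen et al. (2026), but starts from matchings.

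**Corollary 4.6.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all sufficiently large $k$, no polynomial-time algorithm approximates $\mathrm{PT}_\le^1$ within a factor of $k/13$.*

*Proof.* Take an instance of $(k-1)$-Dimensional Matching. Create a node for each element, a node for each hyperedge, and one more node $p$. The node of a hyperedge $e$ has the potential parent set $e\cup\{p\}$, with score one. There are no other non-empty parent sets.

Two chosen hyperedges with a common element create a cycle through $p$ in the skeleton, whereas pairwise disjoint hyperedges give a forest. So polytrees correspond to matchings, with score equal to size, and Theorem 4.2 applies. ∎

## 5. Conclusion

For parent-set families of bounded VC-dimension, and under UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best approximation factor for learning BNs of in-degree $k$ lies between $\Omega(k/\log k)$ and $O(k\log\log k/\log k)$. On the same instances the best factor for polytrees is $\Theta(k)$. Requiring the simpler structure therefore makes approximation harder.

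We have not shown that the factor $k/(\log k)^{1-o(1)}$ is achievable for arbitrary families of parent sets, and this is the main question we leave open. The dimension enters our proof only through the number of cells in Lemma 3.1. It is also open whether the factor $\log\log k$ can be removed, and whether the running time can be made polynomial when $k$ is part of the input.
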